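\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\xo}{\widehat{x}^{\mathrm{oracle}}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Short Proof of the Oracle Property\\ of Cost-aware Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the oracle property of the cost-aware portfolio estimator of Fan, Medeiros, Yang and Yang (2024). One inequality for weighted $\ell_1$ problems bounds the error of the oracle, locates the Lasso initializer, and shows that every later iterate equals the oracle. The argument uses no closed-form solution and inverts no estimated matrix. It covers construction and rebalancing, under quadratic and proportional costs, all at once. The original statement leaves three conditions tacit, and we show by examples that it is false if any one of them is dropped. With these conditions written out, we obtain the stated rates and probabilities under the stated tuning, and we remove the restriction on the size of proportional costs.
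\end{abstract}

\noindent{\it Keywords:} Local Linear Approximation, Oracle Property, SCAD, Transaction Costs.

\section{Introduction}

An investor who chooses among thousands of assets must contend with both estimation error and the cost of trading. In the model of \citet{markowitz}, the weights of a fully invested portfolio solve
\begin{equation}\label{mv}
\min_{w}\ w^\top\Sigma w-\gamma\mu^\top w\quad\text{s.t.}\quad \one^\top w=1,
\end{equation}
where $\mu$ and $\Sigma$ are the mean and covariance of $p$ excess returns and $\gamma\ge0$ measures risk tolerance. When $p$ is large relative to the sample size $n$, the plug-in solution is unstable and expensive to maintain.

\citet{fmyy}, henceforth FMYY, add a transaction cost and a SCAD penalty to the sample version of \eqref{mv}. They compute the resulting estimator, CAPE-S, by local linear approximation (LLA) started at a Lasso solution. Their main result, Theorem~1, states that within two iterations LLA settles at the oracle estimator, which knows the $s$ assets of the optimal portfolio. It also gives the $\ell_\infty$ error $O(\sqrt{\log k/n})$ with probability $1-O(k^{-c})$ for each $k\in[s,p]$. Their Theorems~2--4 are the counterparts for rebalancing and for proportional costs.

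\subsection{Main Takeaways}

First, we prove the four theorems together from one inequality. The oracle, the Lasso and each LLA iterate all minimize the same loss plus a weighted $\ell_1$ norm. Lemma~\ref{lem:basic} places such a minimizer within a distance proportional to $r$ of a chosen center, where $r$ bounds the weights plus the gradient on the true support. We use it as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Minimizer & Center & $r$ & Conclusion\\
\midrule
Oracle & Optimal trade & Noise level & The oracle is accurate\\
Lasso & Oracle & Lasso penalty & The initializer is accurate\\
LLA iterate & Oracle & $r\downarrow0$ & The iterate is the oracle\\
\bottomrule
\end{tabular}
\end{center}

Second, we never solve for the oracle. Its closed form, and that of the multiplier of the budget constraint, involve ratios of forms in an inverse estimated covariance matrix. We instead average the first-order condition over the support. The average gains a factor $1/\sqrt s$, which cancels the $\sqrt s$ in the $\ell_2$ error and bounds the multiplier at the noise level. The same first-order condition then yields the $\ell_\infty$ rate.

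Third, we identify what the statement needs. Read with only its displayed assumptions (A1)--(A3), Theorem~1 of FMYY is false, so that literal version cannot be proved. The cap on the number of assets must be essentially nonbinding, the size of the target must be controlled, and the $\log k$ rate requires $\log k$ concentration on the support. We read these conditions as implicit in FMYY, for the reasons given in Remark~\ref{rem:tacit}, and state them as (B1)--(B3).

\subsection{Brief Literature Review}

Our argument draws on work in regularized portfolio selection and in folded concave estimation.

\citet{fzy} controlled estimation risk through the gross exposure of the portfolio, and \citet{hv} showed that transaction costs act as a regularizer. FMYY combined costs with the SCAD penalty of \citet{fl}. Their development uses a Lasso error lemma and an explicit solution formula in each of four cases. Their proofs are in a supplement that we have not seen, so our comparison is with the route laid out in their main text and with the general proofs below. \citet{liu} studied a related regularized quadratic program for projection tests.

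The LLA algorithm is due to \citet{zl}. The standard proof of its oracle property is that of \citet{fxz}. They show that LLA reaches the oracle and stays there given three inputs: an accurate initializer, a small gradient at the oracle, and large oracle coefficients. Each input is then verified separately for the model at hand. We borrow their observation that all points near the target produce suitable LLA weights.

The closest technique is that of \citet{zhang}, who compared weighted Lasso iterates with the oracle rather than with the target in linear regression; see also \citet{ilamm}. That idea is his. His analysis reaches weaker signals through a longer, multi-stage induction, and it has no budget constraint. Lemma~\ref{lem:basic} is a weighted form of the basic inequality of \citet{brt}. Reading an $\ell_\infty$ bound from the first-order condition on the support is familiar from \citet{wainwright} and \citet{lw17}. Our contribution is the reduction of the whole theorem to one lemma and one first-order condition, including the treatment of the multiplier and the nonsmooth cost. The proof of Theorem~\ref{thm} invokes no result from these papers.

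\subsection{Organization of the Paper}

Section~\ref{sec:meth} describes the estimator and states the results. Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:conc} concludes. Complete proofs are in the Supplementary Material at the end.

\medskip
\noindent\textbf{Notations}: Put $\eps_k=\sqrt{\log k/n}$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $|||\cdot|||_\infty$ is the largest absolute row sum. Index sets in subscripts select subvectors and submatrices. The coordinate vectors are $e_j$, and $\odot$ is the entrywise product. Constants do not depend on $n$, $p$, $s$ or $k$.

\section{Methodology}\label{sec:meth}

\subsection{Preliminary}

Fix a period and suppress its index. The investor holds $b$ and chooses a trade $x$ in
\[
\HH=\{x\in\mathbb R^p:\one^\top(b+x)=1\}.
\]
At construction, $b=0$ and $x$ is the portfolio itself. At reallocation, $b$ is the pre-rebalancing portfolio and the entries of $x$ sum to zero. For cost parameters $\alpha_j,\beta_j\ge0$ and $\B=\mathrm{diag}(\beta)$, the population loss is
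\[
\LL(x)=x^\top\Sigma x+2b^\top\Sigma x-\gamma\mu^\top x+x^\top\B x+\|\alpha\odot x\|_1 .
\]
The sample loss $\LL_n$ uses estimators $\hmu$ and $\hS=\hS^\top$ in place of $\mu$ and $\Sigma$. The optimal trade $x^*$ minimizes $\LL$ over the points of $\HH$ with at most $s_0$ nonzero entries. Let $\A$ be its support, $s=|\A|\ge1$, and $w^*=b+x^*$. Let $\Q$ be the support of $b$.

We call a subgradient plus a multiple of $\one$ a \emph{slope}. Thus the slopes of $\LL_n$ at $z$ are the vectors
\begin{equation}\label{slope}
g=2(\hS+\B)z+2\hS b-\gamma\hmu+\alpha\odot\zeta-h\one,\qquad h\in\mathbb R,
\end{equation}
where $\zeta_j=\mathrm{sign}(z_j)$ if $z_j\ne0$ and $\zeta_j\in[-1,1]$ otherwise. The slopes of $\LL$ have the same form without hats. Expanding the quadratic part and using convexity of the cost gives
\begin{equation}\label{convex}
\LL_n(z+u)\ge\LL_n(z)+g^\top u+u^\top\hS u\qquad\text{whenever }\one^\top u=0 .
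\end{equation}

\subsection{Cost-aware Portfolio Estimator}

For weights $\theta\in[0,\infty)^p$, let
\[
F_\theta(x)=\LL_n(x)+\sum_{j=1}^p\theta_j|x_j| .
\]
CAPE-S is computed by the following LLA algorithm.
\begin{enumerate}
\item Let $\hx^{(0)}$ minimize $F_\theta$ over $\HH$ with every $\theta_j=\lambda_0$. This is the Lasso initializer.
\item For $l\ge1$, let $\hx^{(l)}$ minimize $F_\theta$ over $\HH$ with $\theta_j=P'_\lambda(|\hx^{(l-1)}_j|)$.
\end{enumerate}
The SCAD derivative $P'_\lambda$ equals $\lambda$ on $[0,\lambda]$, vanishes on $[a\lambda,\infty)$ and is linear in between, where $a>2$. The oracle estimator $\xo$ minimizes $\LL_n$ over $\{x\in\HH:x_{\A^c}=0\}$.

The displayed assumptions of FMYY are as follows.
\begin{itemize}
\item[(A1)] $|||\Sigma_{\A,\A}^{-1}|||_\infty\le C_1$, \ $|||\Sigma_{\A^c,\A}|||_\infty\le C_2$ \ and \ $\lambda_{\max}(\Sigma_{\A,\A})\le C_3$.
\item[(A2)] With probability at least $1-c_1p^{-c_2}$, $\|\hmu-\mu\|_\infty\le M_1\eps_p$ and $\|\hS-\Sigma\|_{\max}\le M_2\eps_p$.
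\item[(A3)] For constants $v>0$ and $\tau\ge0$, $u^\top\hS u\ge v\|u\|_2^2-\tau\eps_p\|u\|_1$ for all $u\in\mathbb R^p$.
\end{itemize}

\begin{remark}
FMYY write the first bound in (A1) in an equivalent form with sign vectors. They describe their eigenvalue condition as good conditioning, and $C_3$ names its upper bound. In (A3), replacing $u$ by $cu$ and letting $c\to\infty$ shows that $\hS\succeq vI$. We use only the weaker restricted eigenvalue condition
\begin{equation}\label{re}
\hS\succeq0,\qquad u^\top\hS u\ge v\|u\|_2^2\quad\text{whenever }\|u_{\A^c}\|_1\le2\|u_\A\|_1,
\end{equation}
which allows a singular $\hS$. On this cone $\|u\|_1^2\le9s\|u\|_2^2$. Hence a positive semidefinite $\hS$ obeying (A3) with the usual tolerance $\tau\eps_p^2\|u\|_1^2$ of \citet{lw15} also satisfies \eqref{re}, with constant $v/2$, once $18\tau s\eps_p^2\le v$. Under \eqref{re}, $\LL_n$ is strongly convex on vectors supported in $\A$, so the oracle exists and is unique.
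\end{remark}

The three tacit conditions are these.
\begin{itemize}
\item[(B1)] $\LL$ has a slope $\rho$ at $x^*$ with $\rho_\A=0$ and $\|\rho\|_\infty\le C_4\eps_p$.
\item[(B2)] $\|x^*\|_1\le C_5$.
\item[(B3)] For each $k\in[\max\{s,|\Q|\},p]$, (A2) holds with $k$ in place of $p$ for the means and covariances of the assets in $\A\cup\Q$.
\end{itemize}

\begin{remark}\label{rem:tacit}
FMYY treat the program defining $x^*$ as convex, which is legitimate when removing the cap $s_0$ leaves $x^*$ optimal. In that case, and also whenever $s<s_0$, (B1) holds with $\rho=0$. Indeed, fix $i\in\A$ and choose $h$ so that $\rho_i=0$. For each $j$, neither direction $\pm(e_j-e_i)$ decreases $\LL$, which says that an admissible $\zeta_j$ gives $\rho_j=0$.

Condition (B2) is the control of $\ell_1$ norms that Remark~1 of FMYY attributes to (A1), although it does not follow from (A1). The same remark justifies (A2) by the sample moments of sub-Gaussian returns. Applied to a given set of at most $2k$ assets, that justification gives (B3).
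\end{remark}

\subsection{CAPE-S with Quadratic and Proportional Transaction Costs}

We begin with two deterministic lemmas. The first is the inequality that drives the proof.

\begin{lemma}\label{lem:basic}
Assume \eqref{re}. Let $z\in\HH$ vanish outside $\A$, and let $g$ be a slope of $\LL_n$ at $z$. Suppose that $r>0$ and
\[
\theta_j+|g_j|\le r\quad(j\in\A),\qquad \theta_j-|g_j|\ge r/2\quad(j\notin\A).
\]
Then every $x\in\HH$ with $F_\theta(x)\le F_\theta(z)$ satisfies $\|x-z\|_2\le r\sqrt s/v$. In particular, $F_\theta$ attains its minimum on $\HH$.
\end{lemma}

The second lemma transfers a small slope from the optimal trade to the oracle.

\begin{lemma}\label{lem:oracle}
Assume (A1), \eqref{re}, $\|\hS-\Sigma\|_{\max}\le M_2\eps_p$, $s\eps_p\le\kappa$ and $\|\beta\|_\infty\le1/(2C_1)$. Let $\xi$ be a slope of $\LL_n$ at $x^*$ with $\sqrt s\,\|\xi_\A\|_\infty/v<\min_{j\in\A}|x_j^*|$. Then
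\[
\|\xo-x^*\|_\infty\le K\|\xi_\A\|_\infty,
\]
and $\LL_n$ has a slope $g$ at $\xo$ with $g_\A=0$ and $\|g\|_\infty\le K\|\xi\|_\infty$. The constant $K\ge1$ depends only on $C_1,C_2,C_3,M_2,\kappa$ and $v$.
\end{lemma}

\begin{theorem}\label{thm}
Suppose that (A1), (A2), (B1) and (B2) hold, together with (A3) or just \eqref{re}. Let $\|b\|_1\le C_0$, $\|\beta\|_\infty\le1/(2C_1)$ and $s\le\kappa\sqrt{n/\log p}$, where $C_0$ and $\kappa$ are arbitrary constants. Take
\[
\lambda_0=M_0\sqrt{\frac{\log p}{n}},\qquad \lambda\ge M\sqrt{\frac{s\log p}{n}},
\]
with $M_0$ a sufficiently large constant and $M\ge M_0\max\{1,2/v\}$. Assume that $\min_{j\in\A}|x_j^*|>(a+1)\lambda$. Then there is a constant $C$ for which the following hold.
\begin{itemize}
\item[(i)] With probability at least $1-c_1p^{-c_2}$, for all $l\ge1$,
\[
\hx^{(l)}=\xo\qquad\text{and}\qquad\|\hx^{(l)}-x^*\|_\infty\le C\sqrt{\frac{\log p}{n}} .
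\]
\item[(ii)] If (B3) also holds, then for each $k\in[\max\{s,|\Q|\},p]$, with probability at least $1-2c_1k^{-c_2}$, for all $l\ge1$,
\[
\hx^{(l)}=\xo\qquad\text{and}\qquad\|\hx^{(l)}-x^*\|_\infty\le C\sqrt{\frac{\log k}{n}} .
\]
\end{itemize}
\end{theorem}

The first iteration finds the oracle and the second repeats it, which is convergence in two iterations. Theorem~1 of FMYY is part (ii) with $b=0$ and $\alpha=0$. Their Theorem~2 is parts (i) and (ii) at reallocation with $\alpha=0$. Their Theorems~3 and~4 are the corresponding cases with $\beta=0$. Those two theorems require $\|\alpha\|_\infty=O(\eps_p)$. We need no such bound, because the oracle and the optimal trade have the same signs, so the proportional cost contributes the same subgradient at both.

The proof uses (B1)--(B3) and the bound on $b$ only to produce a slope $\xi$ of $\LL_n$ at $x^*$ with
\begin{equation}\label{score}
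\|\xi\|_\infty\le M_3\eps_p,\qquad\|\xi_\A\|_\infty\le M_3\eps_k
\end{equation}
for a constant $M_3$. For sample moments, an $\ell_2$ bound on the target is enough for this.

\begin{corollary}\label{cor}
Let $b$ be nonrandom. Let $\hmu$ and $\hS$ be the sample mean and covariance, with divisor $n$, of i.i.d.\ returns $R_1,\dots,R_n$ whose sub-Gaussian norms satisfy $\|u^\top(R_i-\mu)\|_{\psi_2}\le\sigma\|u\|_2$ for all $u$. In Theorem~\ref{thm}, replace (A2), (B2), (B3) and $\|b\|_1\le C_0$ by the single condition $\|w^*\|_2\le C_5$. Then for each $k\in[s,p]$, the conclusion of (ii) holds on the event \eqref{re}, outside a set of probability at most $18/k$.
\end{corollary}

This matters for large supports. Together with the signal condition, (B2) forces $s=O((n/\log p)^{1/3})$, whereas Corollary~\ref{cor} admits $s$ of order $\sqrt{n/\log p}$.

\section{Counterexamples}\label{sec:ex}

Each example below meets all displayed hypotheses of Theorem~1 of FMYY and two of (B1)--(B3), yet violates the conclusion. Take $b=0$, $p=2n$, $\gamma=1$, $\Sigma=I$, $\alpha=0$ and $\beta_j=q-1$, where $q>1$ is as close to one as desired. Let $\mu=2qy$ with $\one^\top y=1$, so that
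\[
\LL(x)=q\|x-y\|_2^2-q\|y\|_2^2 .
\]
The estimators are deterministic, as (A2) permits, and $\hS\succeq I$. For any constant $M$, the signal condition holds with $\lambda=M\sqrt s\,\eps_p$ once $n$ is large.

\begin{example}[Without (B1)]
Let $y=(2/3,1/3,0,\dots,0)^\top$, $s_0=1$, $\hmu=\mu$ and $\hS=I$. Then $x^*=\xo=e_1$, and the signal condition gives $\lambda<1$. For any LLA weights, the derivative of $F_\theta$ at $e_1$ in the direction $e_2-e_1$ is at most $-4q/3+\lambda<0$. So no LLA step returns the oracle.
\end{example}

\begin{example}[Without (B2)]
Let $s$ be the largest odd integer not exceeding $1/\eps_p$, and let $s_0=s+1$. Let the first $s$ entries of $y$ be $1,-1,\dots,-1,1$ and the rest zero, so that $x^*=y$. Take $\hmu=\mu$ and $\hS=I+\eps_pyy^\top$. Condition (B3) holds because $\log p=O(\log s)$. With $d=\xo-y$, the gradient of $\LL_n$ at the oracle is $2qd+2\eps_p(s+y^\top d)y$. Its first two entries agree, so
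\[
q(d_1-d_2)+2\eps_p(s+y^\top d)=0 .
\]
Therefore $\|d\|_\infty\ge s\eps_p/(q+s\eps_p)\to1/(q+1)$, and the oracle is inconsistent.
\end{example}

\begin{example}[Without (B3)]
Let $y=(e_1+e_2)/2$, $s_0=3$, $\hS=I$ and $\hmu=\mu+2q\eps_p(e_1-e_2)$. Then $\|\xo-x^*\|_\infty=\eps_p$. For $k=\lceil\log p\rceil$ this is not $O(\eps_k)$, although the claimed probability tends to one.
\end{example}

\begin{remark}
The bound \eqref{score} is close to necessary in general. Work under the displayed hypotheses, on the event in (A2). Suppose that the oracle is a fixed point of LLA and that $d=\xo-x^*$ satisfies $\|d\|_\infty\le C\eps_k\le\lambda$. The weights at the oracle are then $0$ on $\A$ and $\lambda$ elsewhere, so optimality gives a slope $g$ there with $g_\A=0$ and $\|g\|_\infty\le\lambda$. Since the signs of $\xo$ and $x^*$ agree, $\xi=g-2(\hS+\B)d$ is a slope at $x^*$, and
\[
\|\xi-g\|_\infty\le2\bigl(M_2\kappa+C_2+C_3\sqrt s+\|\beta\|_\infty\bigr)C\eps_k .
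\]
For $\lambda=M\sqrt s\,\eps_p$, this is \eqref{score} with $M_3=O(\sqrt s)$. When $s$ is bounded, the conclusion of the theorem thus implies, up to constants, the only consequence of (B1)--(B3) that we use.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have derived the oracle property of CAPE-S from one inequality and one first-order condition, for both stages and both types of cost. The proof needs no separate Lasso theory and no perturbation analysis of an inverse covariance matrix. It also isolates the conditions that the original statement leaves tacit, and shows that proportional costs need not be small.

\begin{thebibliography}{99}

\bibitem[Bickel et al.(2009)]{brt}
Bickel, P.~J., Y.~Ritov, and A.~B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. {\em Annals of Statistics\/} 37, 1705--1732.

\bibitem[Fan and Li(2001)]{fl}
Fan, J. and R.~Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\em Journal of the American Statistical Association\/} 96, 1348--1360.

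\bibitem[Fan et al.(2018)]{ilamm}
Fan, J., H.~Liu, Q.~Sun, and T.~Zhang (2018). I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error. {\em Annals of Statistics\/} 46, 814--841.

\bibitem[Fan et al.(2014)]{fxz}
Fan, J., L.~Xue, and H.~Zou (2014). Strong oracle optimality of folded concave penalized estimation. {\em Annals of Statistics\/} 42, 819--849.

\bibitem[Fan et al.(2012)]{fzy}
Fan, J., J.~Zhang, and K.~Yu (2012). Vast portfolio selection with gross-exposure constraints. {\em Journal of the American Statistical Association\/} 107, 592--606.

\bibitem[Fan, Medeiros, Yang and Yang(2024)]{fmyy}
Fan, Q., M.~C. Medeiros, H.~Yang, and S.~Yang (2024). Cost-aware portfolios in a large universe of assets. arXiv:2412.11575.

\bibitem[Hautsch and Voigt(2019)]{hv}
Hautsch, N. and S.~Voigt (2019). Large-scale portfolio allocation under transaction costs and model uncertainty. {\em Journal of Econometrics\/} 212, 221--240.

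\bibitem[Liu et al.(2024)]{liu}
Liu, W., X.~Yu, W.~Zhong, and R.~Li (2024). Projection test for mean vector in high dimensions. {\em Journal of the American Statistical Association\/} 119, 744--756.

\bibitem[Loh and Wainwright(2015)]{lw15}
Loh, P.-L. and M.~J. Wainwright (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. {\em Journal of Machine Learning Research\/} 16, 559--616.

\bibitem[Loh and Wainwright(2017)]{lw17}
Loh, P.-L. and M.~J. Wainwright (2017). Support recovery without incoherence: A case for nonconvex regularization. {\em Annals of Statistics\/} 45, 2455--2482.

\bibitem[Markowitz(1952)]{markowitz}
Markowitz, H. (1952). Portfolio selection. {\em Journal of Finance\/} 7, 77--91.

\bibitem[Vershynin(2018)]{vershynin}
Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wainwright(2009)]{wainwright}
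Wainwright, M.~J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\em IEEE Transactions on Information Theory\/} 55, 2183--2202.

\bibitem[Zhang(2013)]{zhang}
Zhang, T. (2013). Multi-stage convex relaxation for feature selection. {\em Bernoulli\/} 19, 2277--2293.

\bibitem[Zou and Li(2008)]{zl}
Zou, H. and R.~Li (2008). One-step sparse estimates in nonconcave penalized likelihood models. {\em Annals of Statistics\/} 36, 1509--1533.

\end{thebibliography}

\clearpage
\section*{Supplementary Material}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection{Proof of Lemma \ref{lem:basic}}

Put $u=x-z$. By \eqref{convex}, the triangle inequality on $\A$, and $z_{\A^c}=0$,
\[
0\ \ge\ F_\theta(x)-F_\theta(z)\ \ge\ u^\top\hS u+\frac r2\|u_{\A^c}\|_1-r\|u_\A\|_1 .
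\]
As $\hS\succeq0$, the vector $u$ lies in the cone of \eqref{re}. The same display then gives $v\|u\|_2^2\le r\|u_\A\|_1\le r\sqrt s\,\|u\|_2$. The minimum is attained because this sublevel set is nonempty and compact.\qed

\subsection{Proof of Lemma \ref{lem:oracle}}

Put $d=\xo-x^*$ and $\eta=\|\xi_\A\|_\infty$. Apply Lemma~\ref{lem:basic} with center $x^*$, slope $\xi$, any $r>\eta$, and weights that are zero on $\A$ and sufficiently large elsewhere. The penalty vanishes at both $\xo$ and $x^*$, so $F_\theta(\xo)\le F_\theta(x^*)$. Letting $r\downarrow\eta$,
\begin{equation}\label{l2}
\|d\|_2\le\eta\sqrt s/v .
\end{equation}
In particular, $\xo$ and $x^*$ have the same signs. By \eqref{slope}, $\xi+2(\hS+\B)d$ is therefore a slope at $\xo$. Its entries on $\A$ share a common value $h$, since the derivative of $\LL_n$ at $\xo$ along $e_i-e_j$ vanishes for $i,j\in\A$. Subtracting $h\one$ gives the slope
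\begin{equation}\label{foc}
g=\tilde\xi+2(\Sigma+\B)d-h\one,\qquad g_\A=0,\qquad\text{where }\tilde\xi=\xi+2(\hS-\Sigma)d .
\end{equation}
Since $\|d\|_1\le s\eta/v$, we have $\|\tilde\xi_\A\|_\infty\le K_1\eta$ and $\|\tilde\xi\|_\infty\le K_1\|\xi\|_\infty$ with $K_1=1+2M_2\kappa/v$.

Average the rows of \eqref{foc} over $\A$. By Cauchy--Schwarz and \eqref{l2},
\[
|h|\le K_1\eta+\frac{2}{\sqrt s}\bigl(C_3+\|\beta\|_\infty\bigr)\|d\|_2\le K_2\eta,\qquad K_2=K_1+\frac{2C_3+1/C_1}{v}.
\]
The rows in $\A$ read $2\Sigma_{\A,\A}d_\A=h\one-\tilde\xi_\A-2(\B d)_\A$. By (A1) and $2C_1\|\beta\|_\infty\le1$,
\[
2\|d\|_\infty\le C_1(K_1+K_2)\eta+\|d\|_\infty,\qquad\text{so}\qquad\|d\|_\infty\le C_1(K_1+K_2)\eta .
\]
The rows outside $\A$, where $\B d$ vanishes, give
\[
\|g\|_\infty\le K_1\|\xi\|_\infty+2C_2\|d\|_\infty+K_2\eta .
\]
Both claims follow with $K=(K_1+K_2)\max\{C_1,1+2C_1C_2\}$.\qed

\subsection{Proof of Theorem \ref{thm}}

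For part (i), set $k=p$ and work on the event in (A2). For part (ii), intersect it with the event in (B3). These events have the stated probabilities. By (B1) and \eqref{slope},
\begin{equation}\label{xi}
\xi=\rho+2(\hS-\Sigma)w^*-\gamma(\hmu-\mu)
\end{equation}
is a slope of $\LL_n$ at $x^*$. As $\rho_\A=0$ and $w^*$ is supported in $\A\cup\Q$, it satisfies \eqref{score} with $M_3=C_4+2M_2(C_0+C_5)+\gamma M_1$.

Take $M_0\ge2KM_3$. The tuning conditions give
\[
K\|\xi\|_\infty\le\lambda_0/2\le\lambda/2,\qquad\lambda_0\sqrt s/v\le\lambda/2 .
\]
Hence Lemma~\ref{lem:oracle} applies. It yields
\[
\|\xo-x^*\|_\infty\le KM_3\eps_k\le\lambda/2,
\]
which is the claimed rate, and a slope $g$ at $\xo$ with $g_\A=0$ and $\|g\|_\infty\le\lambda_0/2$. We now use Lemma~\ref{lem:basic} twice with center $\xo$ and slope $g$.

With $\theta=\lambda_0\one$ and $r=\lambda_0$, it gives $\|\hx^{(0)}-\xo\|_2\le\lambda/2$. So both $\hx^{(0)}$ and $\xo$ lie in the box $\{x:\|x-x^*\|_\infty\le\lambda\}$.

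Every point of this box has $|x_j|>a\lambda$ on $\A$ and $|x_j|\le\lambda$ elsewhere, so its LLA weights are $0$ on $\A$ and $\lambda$ elsewhere. For these weights Lemma~\ref{lem:basic} applies with every $r\in(0,\lambda]$. Letting $r\downarrow0$ shows that $\xo$ is the unique minimizer. An LLA step thus sends the whole box to $\xo$, and $\hx^{(l)}=\xo$ for all $l\ge1$.\qed

\subsection{Proof of Corollary \ref{cor}}

We use two standard facts \citep[Sections~2.7--2.8]{vershynin}. The sub-exponential norm of a product obeys $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. Also, the mean $\bar Z$ of $n$ i.i.d.\ variables with $\|Z_i\|_{\psi_1}\le L$ satisfies Bernstein's inequality
\[
\Pr(|\bar Z-\mathbb EZ_1|>t)\le2\exp\{-cn\min(t^2/L^2,t/L)\},\qquad t>0,
\]
with an absolute constant $c>0$.

Fix unit vectors $u,u'$ and put $X_i=u^\top(R_i-\mu)$ and $Y_i=u'^\top(R_i-\mu)$. Then $u^\top\hS u'=\overline{XY}-\bar X\bar Y$. We may assume $k\ge2$. Apply Bernstein's inequality to these three means. Since $\eps_k\le\kappa$, there is a constant $C'$ depending only on $\sigma$ and $\kappa$ such that
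\[
|u^\top(\hmu-\mu)|+|u^\top(\hS-\Sigma)u'|\le C'\eps_k
\]
with probability at least $1-6k^{-3}$.

Use this with $p$ in place of $k$ for all pairs $(e_i,e_j)$ and $(e_j,w^*/\|w^*\|_2)$, and with the given $k$ for the pairs $(e_j,w^*/\|w^*\|_2)$ with $j\in\A$. The total failure probability is at most $12/p+6s/k^3\le18/k$. Otherwise $\|\hS-\Sigma\|_{\max}\le C'\eps_p$, and the slope \eqref{xi} satisfies \eqref{score} with $M_3=C_4+(2C_5+\gamma)C'$. The proof of Theorem~\ref{thm} now applies from its second paragraph on, with $M_2=C'$.\qed

\end{document}
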